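# On the Resolving Power of Persistent Betti Numbers for Statistical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the thermodynamic regime, the limiting persistent Betti numbers of a sample depend on its density only through the excess mass function, and the Euler characteristic curve already determines that function. We show that persistence is nevertheless far more informative. For planar densities bounded above and below on their support, an error $\varepsilon$ in the limiting Euler curve leaves a worst-case error of exact order $1/\log(1/\varepsilon)$ in the excess mass function. The same error in the limiting persistent Betti numbers leaves an error of at most $C\varepsilon^\alpha$. Consequently, a single persistence diagram estimates the excess mass function at a polynomial rate. The improvement comes from the percolation transition, which is recorded in the birth times of deep holes.

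## 1. Introduction

Let $\mathbb X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a density $f$ on $\mathbb R^d$. Topological methods of inference replace $\mathbb X_n$ by a summary of its Čech filtration, such as the Euler characteristic curve or the persistent Betti numbers. In the thermodynamic regime the sample is dilated by $n^{1/d}$, and these summaries obey laws of large numbers (Bobrowski and Mukherjee, 2015; Goel et al., 2019).

Vishwanath, Fukumizu, Kuriki and Sriperumbudur (2020) observed that the limits depend on $f$ only through the law of $f(X_1)$, or equivalently through the *excess mass function* $\hat f(y)=\mathbb P(f(X_1)\ge y)$. They call $f$ and $g$ *$\mathcal F$-equivalent* when $\hat f=\hat g$. Fleckenstein and Hellmer (2024) proved a converse for bounded densities: the limiting Euler curve alone determines $\hat f$. They also noted that the inversion is numerically unstable, and asked for a quantitative version.

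By these results, the Euler curve and the whole family of persistent Betti numbers separate exactly the same pairs of bounded densities in the limit. The Euler curve is much cheaper to compute, and it is the basis of the test of Dłotko et al. (2024). This suggests a question:

> *Among densities that are not $\mathcal F$-equivalent, does persistence resolve finer differences than the Euler characteristic?*

We show that in the plane it does, by an exponential margin.

### 1.1. Contributions

We consider planar densities whose nonzero values lie in a fixed interval $[m,M]$, with $0<m<M$.

(I) Recovering $\hat f$ in $L^1$ from the limiting Euler curve has modulus of continuity of exact order $1/\log(1/\varepsilon)$ (Theorem 3.1).

(II) Our main result is that recovering $\hat f$ from the limiting persistent Betti numbers of degree one is Hölder continuous (Theorem 3.3). No smoothness of $f$ or $\hat f$ is assumed.

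(III) Under a mild regularity condition, one persistence diagram yields an estimator of $\hat f$ with a polynomial rate of convergence (Theorem 3.4).

Recovering $\hat f$ is a deconvolution problem in the variable $\log f$, and in such problems smoother kernels give worse rates (Fan, 1991). The kernel of the Euler curve is analytic. The kernels of the persistent Betti numbers are not known explicitly, but we show that for long bars they approximate a percolation probability, whose singularity preserves high frequencies.

A link between birth times and percolation was studied, for giant cycles, by Bobrowski and Skraba (2020). Analyticity of the lattice percolation probability in the supercritical phase is due to Georgakopoulos and Panagiotis (2018). We need a quantitative counterpart for deep holes, which we derive from the near-critical theory begun by Kesten (1987).

Section 2 gives the background and Section 3 the main results. Section 4 describes the connection with percolation. Proofs are in Section 5, a discussion is in Section 6, and two supplementary lemmas are in the Appendix.

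## 2. Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm and $B(x,r)$ for the closed disc. Put $\Lambda_r=[-r,r]^2$ and $A(x;r,R)=\{y:r\le\|y-x\|\le R\}$, omitting $x$ when it is the origin. Positive constants $c,C$ may change from line to line. In statements about Poisson processes they are absolute. Elsewhere they may depend on the parameters of the class of densities.

### 2.1. Betti Numbers and the Thermodynamic Limit

For a locally finite set $\zeta\subset\mathbb R^2$, let $V_r(\zeta)=\{y:\operatorname{dist}(y,\zeta)>r\}$. For finite $\zeta$ and $0<s<t$, let $\beta_1^{s,t}(\zeta)$ be the rank of the map in first homology between the Čech complexes of radii $s$ and $t$. By the nerve theorem and Alexander duality, $\beta_1^{s,t}(\zeta)$ is the number of bounded components of $V_s(\zeta)$ that meet $V_t(\zeta)$.

Let $\sigma_f$ be the law of $f(X_1)$. For bounded $f$, the law of large numbers (Vishwanath et al., 2020, Proposition 3.1) gives a universal function $\gamma$ such that
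$$
\frac1n\beta_1^{s,t}(\sqrt n\,\mathbb X_n)\to\mu(\sigma_f;s,t),\qquad \mu(\sigma;s,t)=\int\gamma(\sqrt y\,s,\sqrt y\,t)\,d\sigma(y).
$$
The normalized expected Euler characteristic at radius $r$ converges to $\chi(\sigma_f;r)$, where
$$
\chi(\sigma;r)=\int(1-\pi r^2y)e^{-\pi r^2y}\,d\sigma(y)
$$
(Fleckenstein and Hellmer, 2024, Theorem 3.1).

Let $\mathcal M$ be the set of probability laws on $[m,M]$, with the Wasserstein distance $W_1$. Note that $W_1(\sigma_f,\sigma_g)=\|\hat f-\hat g\|_{L^1}$.

### 2.2. Continuum Percolation

Under $\mathbb P_\lambda$, let $\eta$ be a planar Poisson process of intensity $\lambda$. The set $V_1(\eta)$ is called *vacant* and its complement *occupied*.

An annulus has *four arms* if its vacant part has two distinct components that join its two boundaries. By planar duality this is the usual event of four alternating occupied and vacant crossings. Let $\pi_4(r,R)$ be its probability for $A(r,R)$ at the critical intensity $\lambda_c$. Put $\pi_4(R)=\pi_4(1,R)$ for $R>1$, and $\pi_4(R)=1$ otherwise.

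Besides the Mecke formula and the FKG inequality, we use the following known results.

**Proposition 2.1.**

(i) (Ahlberg et al., 2018, Theorems 1.1 and 1.2.) *Almost surely, an unbounded vacant component exists if $\lambda<\lambda_c$ and does not exist if $\lambda\ge\lambda_c$. At $\lambda_c$, rectangles of a given aspect ratio with sides at least $1$ have occupied crossings, and vacant crossings, with probability bounded below.*

(ii) (Bhattacharjee et al., 2024, Theorem 1.3.) *Uniformly in $1\le r_1<r_2<r_3$, we have $\pi_4(r_1,r_3)\asymp\pi_4(r_1,r_2)\pi_4(r_2,r_3)$.*

(iii) (Manolescu and Santoro, 2022, (2.16) and Theorem 2.4.) *We have $\pi_4(r,R)\ge c(r/R)^{2-c}$ for $1\le r<R$. For each $\varepsilon>0$ there is $C(\varepsilon)$ with the following property. If $R\ge1$, $0<\delta<\lambda_c$ and $\delta R^2\pi_4(R)\ge C(\varepsilon)$, then $[-R,R]\times[-2R,2R]$ has an occupied left-right crossing with $\mathbb P_{\lambda_c-\delta}$-probability at most $\varepsilon$.*

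Part (iii) is the version for this model of Kesten's estimates. Manolescu and Santoro present its proof by outlining the adaptation of Kesten's argument. They use round annuli, which affects only the constants.

We also use an elementary observation.

**Remark 2.2.** Suppose that two sets outside $x+\Lambda_R$, one of which may be $\infty$, are joined by a vacant path within a region containing $x+\Lambda_R$. Suppose that no such path remains once the point $x$ is added. Then the original configuration has four arms in $A(x;r,R')$ whenever $2\le r<R'\le R$. Indeed, the path crosses this annulus before its first visit to $x+\Lambda_r$ and after its last. A vacant connection between these two crossings inside the annulus would bypass the new disc.

## 3. Stability of $\mathcal F$-equivalence

We begin with the Euler characteristic.

**Theorem 3.1.** *For $0<\varepsilon\le1/2$,*
$$
\sup\Big\{W_1(\sigma,\sigma'):\ \sigma,\sigma'\in\mathcal M,\ \sup_{r>0}|\chi(\sigma;r)-\chi(\sigma';r)|\le\varepsilon\Big\}\asymp\frac1{\log(1/\varepsilon)}.
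$$

The upper bound is proved in Section 5.1. The lower bound comes from the following example, which uses the standard device of moment matching (see, e.g., Kong and Valiant, 2017).

**Example 3.2.** Let $\sigma$ be uniform on $[m,M]$, and let $\sigma_N$ be its $N$-point Gauss quadrature rule. The two laws agree on polynomials of degree less than $2N$.

The functions $z\mapsto(1-\pi r^2z)e^{-\pi r^2z}$ are bounded, uniformly in $r$, on the complex disc with center $(m+M)/2$ and radius $M/2$. Truncating their Taylor series gives
$$
\sup_{r>0}|\chi(\sigma;r)-\chi(\sigma_N;r)|\le C(1-m/M)^{2N}.
$$
The points within distance $h$ of a node have $\sigma$-measure at most $2Nh/(M-m)$. Integrating the distance to the nodes gives
$$
W_1(\sigma,\sigma_N)\ge\frac{M-m}{4N}.
$$

Every $\sigma'\in\mathcal M$ comes from a planar density. Indeed, let $q:[0,\ell]\to[m,M]$ be the quantile function of the measure $y^{-1}d\sigma'(y)$, where $\ell$ is its mass. Then $f(x_1,x_2)=q(x_1)$ on $[0,\ell]\times[0,1]$ satisfies $\sigma_f=\sigma'$. $\diamond$

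For persistent Betti numbers, let $\Delta=\{(s,t):0<2s<t\}$ and
$$
D(\sigma,\sigma')=\iint_\Delta|\mu(\sigma;s,t)-\mu(\sigma';s,t)|\,ds\,dt.
$$

**Theorem 3.3 (Hölder stability).** *There are $\alpha\in(0,1]$ and $C<\infty$, depending only on $m$ and $M$, such that*
$$
W_1(\sigma,\sigma')\le C\,D(\sigma,\sigma')^\alpha\qquad\text{for all }\sigma,\sigma'\in\mathcal M.
$$

Thus the two densities of Example 3.2 have exponentially close Euler curves, while their persistent Betti numbers differ by at least $cN^{-1/\alpha}$.

For finite samples some regularity is needed, since $n$ points cannot detect oscillations of $f$ far below the scale $n^{-1/2}$. For $a\in(0,1]$ and $b>0$, let $\mathcal P(a,b)$ be the class of densities that are supported in $\Lambda_b$, take values in $\{0\}\cup[m,M]$, and satisfy
$$
\|f(\cdot+h)-f\|_{L^1}\le b|h|^a\qquad(h\in\mathbb R^2).
$$
Jumps are allowed. The densities of Example 3.2 all belong to one class $\mathcal P(1,b)$.

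**Theorem 3.4 (Polynomial rate).** *There is an estimator $\sigma_n^*$, depending only on $n,m,M$ and the degree-one persistence diagram of $\mathbb X_n$, such that for all $a,b$ and $n\ge2$,*
$$
\sup_{f\in\mathcal P(a,b)}\mathbb E\,W_1(\sigma_n^*,\sigma_f)\le Cn^{-a\alpha/9}.
$$

**Remark 3.5.**

(i) The contrast between Theorems 3.1 and 3.3 is not caused by the choice of norms. By (4.2) below, $D\le C\sup_\Delta|\mu(\sigma;\cdot)-\mu(\sigma';\cdot)|^{1/2}$, so Hölder stability also holds for the supremum norm of the data.

(ii) Uniform densities of nearly equal heights show that $\|\hat f-\hat g\|_\infty$ cannot be controlled in general. If $\hat f$ is Lipschitz, then monotonicity of $\hat g$ gives $\|\hat f-\hat g\|_\infty^2\le2\operatorname{Lip}(\hat f)\,W_1(\sigma_f,\sigma_g)$.

(iii) On the line, the only nonzero limiting persistent Betti number is $\int e^{-2ty}d\sigma(y)$. The argument of Example 3.2 applies to it, so Hölder stability fails in dimension one.

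## 4. Deep Holes and Percolation

We describe the Poisson process as seen from the deepest point of a hole. Let $U$ be a random triple on the unit circle, whose density is proportional to the area of the triangle it spans, restricted to acute triangles. Take $U$ independent of $\eta$. For $\tau>2$ put
$$
\eta^\tau=\tau U\cup\big(\eta\setminus B(0,\tau)\big).
$$
Let $\mathcal C$ be the component of the origin in $V_1(\eta^\tau)$, and define
$$
G_\tau(\lambda)=\mathbb P_\lambda\big(\mathcal C\text{ is bounded and }\operatorname{dist}(\cdot,\eta^\tau)\le\tau\text{ on }\mathcal C\big),
$$
$$
g_\rho(\lambda)=\int_\rho^\infty2\pi^2\lambda^2\tau^3e^{-\pi\lambda\tau^2}G_\tau(\lambda)\,d\tau.\tag{4.1}
$$

**Lemma 4.1.** *For $\sigma\in\mathcal M$ and $(s,t)\in\Delta$,*
$$
\mu(\sigma;s,t)=\int g_{t/s}(s^2y)\,d\sigma(y)\le2e^{-\pi mt^2/2}.\tag{4.2}
$$

When $\tau$ is large, other holes of comparable depth are very far away. A bounded component rarely reaches one, so $G_\tau$ should be governed by whether $\mathcal C$ is bounded. To make this precise, let
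$$
E=\{\operatorname{dist}(\cdot,\eta^\tau)\le\tau\text{ on }B(0,\tau/2)\},\qquad I=\{\mathcal C\text{ is unbounded}\},
$$
and put $\Phi_\tau(\lambda)=\mathbb P_\lambda(E)$ and $\Psi_\tau(\lambda)=\mathbb P_\lambda(E\cap I)$. The event $E$ depends only on $U$ and $\eta\cap B(0,3\tau/2)$. By Proposition 2.1(i), $\Psi_\tau(\lambda)=0$ for $\lambda\ge\lambda_c$.

Below, $\delta_0\le\lambda_c/2$ is the constant of Lemma A.1, and $\tau_0$ is a large absolute constant.

**Lemma 4.2.** *For $\tau\ge\tau_0$,*
$$
\int_{|\lambda-\lambda_c|<\delta_0}|G_\tau-\Phi_\tau+\Psi_\tau|\,d\lambda\le Ce^{-c\tau^2}.
$$

A singularity of $\Psi_\tau$ at $\lambda_c$ is not enough for stability, because the Fourier transform of a singular function can be very small on long intervals. The next lemma is used to exclude this. Let $\theta_\lambda(r)$ be the $\mathbb P_\lambda$-probability that $\Lambda_r$ meets an unbounded component of $V_1(\eta)$.

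**Lemma 4.3.** *Let $\tau\ge\tau_0$ and $\lambda=\lambda_c-\delta$, with $0<\delta<\delta_0$. Then $\Psi_\tau(\lambda)\ge c\,\theta_\lambda(\tau)$. Moreover, $\Psi_\tau$ extends holomorphically to the disc $|z-\lambda|<c\min(\delta,\tau^{-2})$, and $|\Psi_\tau(z)|\le C\theta_\lambda(\tau)$ there.*

We now normalize the kernel. Given $\rho$, set
$$
T=\pi\lambda_c\rho^2,\qquad k(u)=T^{-1}e^{T+Tu}g_\rho(\lambda_ce^u),\qquad\tilde k(\omega)=\int_{\mathbb R}k(u)e^{i\omega u}du.
$$

**Proposition 4.4.** *There are absolute constants $K,N_0,\omega_0,c>0$ with the following property. If $\omega\ge\omega_0$ and $K\log\omega\le T\le4K\log\omega$, then $|\tilde k|\ge\omega^{-N_0}$ on some subinterval of $[\omega,\omega+T]$ of length $cT$.*

In other words, frequencies near $\omega$ are carried, with only polynomial loss, by bars whose death-to-birth ratio is of order $\sqrt{\log\omega}$.

## 5. Proofs

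For $\sigma,\sigma'\in\mathcal M$, we use the entire function
$$
\nu(z)=\int y^{-z}\,d(\sigma-\sigma')(y).
$$

### 5.1. Proof of Theorem 3.1

The lower bound is Example 3.2 with $N\asymp\log(1/\varepsilon)$.

For the upper bound, write the difference of the two Euler curves as $d(v)$, with $v=\pi r^2$. Then $|d(v)|\le\min(\varepsilon,Ce^{-mv/2})\le C\varepsilon^{1/2}e^{-mv/4}$. For $\operatorname{Re}z>0$,
$$
\int_0^\infty d(v)v^{z-1}dv=(1-z)\Gamma(z)\nu(z).
$$
Stirling's formula gives $|\nu(2+i\omega)|\le C\varepsilon^{1/2}e^{\pi|\omega|/2}$. Now apply Lemma A.2 with $\Omega=1+(2\pi)^{-1}\log(1/\varepsilon)$. $\square$

### 5.2. Proof of Lemma 4.1

*The homogeneous process.* On a bounded component of $V_1(\eta)$, the function $\operatorname{dist}(\cdot,\eta)$ almost surely attains its maximum at a unique point, which is the circumcenter of an acute Delaunay triangle.

Acute Delaunay triangles with circumradius in $d\tau$ have intensity $2\pi^2\lambda^3\tau^3e^{-\pi\lambda\tau^2}d\tau$, and their shape has the law of $U$ (Miles, 1970). By the Mecke formula, the configuration seen from the circumcenter is $\eta^\tau$. Hence the bounded components of $V_1$ that meet $V_\rho$, counted at their deepest points, have intensity $\lambda g_\rho(\lambda)$. By scaling, the bounded components of $V_s$ that meet $V_t$ have intensity $\lambda g_{t/s}(\lambda s^2)$.

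Denote the integral in (4.2) by $\mu^*(\sigma;s,t)$. It satisfies the stated bound, because $g_\rho(\lambda)\le(1+\pi\lambda\rho^2)e^{-\pi\lambda\rho^2}$.

*Finite samples.* We claim that for $f\in\mathcal P(a,b)$, large $n$, and $(s,t)\in\Delta$ with $t\le\log n$,
$$
\mathbb E\big|n^{-1}\beta_1^{s,t}(\sqrt n\,\mathbb X_n)-\mu^*(\sigma_f;s,t)\big|\le C(\log n+t^{-2})\,n^{-a/8}.\tag{5.1}
$$
Applied to uniform densities on squares, this identifies $\gamma$ and proves $\mu=\mu^*$.

Put $R=n^{a/8}$ and $f_n=f(\cdot/\sqrt n)$. Cover $\sqrt n\Lambda_b$ by $O(n/R^2)$ grid squares $Q$ of side $R$. Let $Z_Q$ count the components of $V_s$ that lie in the interior of $Q$ and meet $V_t$. Each contains a disc of radius $t/2$, so $Z_Q\le2R^2/t^2$. Also, $Z_Q$ depends only on the points in the concentric square $Q^+$ of side $3R$.

The number of components of $V_s$ meeting $\partial Q$ is at most $4+4N_Q$, where $N_Q$ counts the points within distance $s$ of $\partial Q$. Therefore replacing $\beta_1^{s,t}$ by $\sum_QZ_Q$ has expected error at most $Cn(\log n)/R$. For the same reason, a homogeneous process of intensity $\lambda\le M$ satisfies
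$$
|\mathbb E_\lambda Z_Q-R^2\lambda g_{t/s}(\lambda s^2)|\le CR\log n.\tag{5.2}
$$

Couple $\sqrt n\,\mathbb X_n$ with a Poisson process of intensity $f_n$ by adding or deleting at most $\sqrt n$ points on average. This changes $\sum_QZ_Q$ by at most $CR^2t^{-2}\sqrt n$ in mean. For the Poisson process, the $Z_Q$ have bounded range of dependence, so their sum has standard deviation at most $CRt^{-2}\sqrt n$.

Finally, for $y\in Q$, the Poisson processes of intensities $f_n(\cdot)$ and $f_n(y)$ can be coupled to agree on $Q^+$ except with probability at most $\int_{Q^+}|f_n(z)-f_n(y)|dz$. Averaging over $y\in Q$ and summing over $Q$, the resulting error in the mean is at most
$$
\frac2{t^2}\int_{\Lambda_{2R}}\|f_n(\cdot+h)-f_n\|_{L^1}\,dh\le Ct^{-2}R^3n^{1-a/2}.
$$
Since $\int f_n(y)g_{t/s}(s^2f_n(y))\,dy=n\mu^*(\sigma_f;s,t)$, these bounds and (5.2) prove (5.1). $\square$

### 5.3. Proof of Lemma 4.2

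Since $B(0,\tau/2)\subset\mathcal C$, the event defining $G_\tau$ is contained in $E\setminus I$. Put $R=e^{c_1\tau^2}$, with $c_1>0$ small. On the difference of the two events, one of the following occurs:

(a) some $y\in\Lambda_R$ has $|y|>\tau/2$ and $\operatorname{dist}(y,\eta^\tau)>\tau$;

(b) $\mathcal C$ is bounded and leaves $\Lambda_R$.

In case (a), $B(y,\tau)\setminus B(0,\tau)$ contains a disc of radius $\tau/4$ with no point of $\eta$. That disc contains a square of a fixed grid of mesh $\tau/8$. So (a) has probability at most $CR^2e^{-\lambda\tau^2/64}\le Ce^{-c\tau^2}$.

For $\lambda\ge\lambda_c$, case (b) requires a vacant crossing of $A(2\tau,R)$. By Proposition 2.1(i), occupied circuits in separated dyadic annuli bound its probability by $C(\tau/R)^c$.

Now let $\lambda=\lambda_c-\delta$ with $R^{-c_2}\le\delta<\delta_0$. Choose $c_2$ small enough that the length $L$ in Lemma A.1 is at most $\sqrt R$. In case (b), the outer boundary of $\mathcal C$ is an occupied closed curve around the origin. Its largest norm lies in $[r,2r]$ for some $r=2^jR$, $j\ge0$. It therefore contains a path of diameter at least $r/2$ in $A(r/2,2r)$, and this path is occupied in $\eta$. Summing Lemma A.1(a) over $j$ bounds the probability by $Ce^{-c\sqrt R}$.

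The remaining intensities form an interval of length at most $R^{-c_2}$, on which the integrand is at most $1$. $\square$

### 5.4. Proof of Lemma 4.3

For $\lambda\le\lambda_c$, vacant crossings and circuits of a fixed shape have probability bounded below at all scales. By FKG, vacant paths can therefore be extended or joined across one dyadic scale at the cost of a constant factor. In particular, $\theta_\lambda(2r)\le C\theta_\lambda(r)$ for $r\ge\tau_0$.

*Step 1: the lower bound.* With positive probability, $U$ is close enough to equilateral that $\max_{e\in U}\langle e,y\rangle\ge|y|/4$ for all $y$. Then $E$ holds automatically, since $\min_{e\in U}|y-\tau e|^2\le\tau^2+|y|^2-\tau|y|/2$.

Among the four rotations of $[0,4\tau]\times[-\tau/8,\tau/8]$ by right angles, one avoids the three unit discs around $\tau U$. The event $I$ holds if $\eta$ has a vacant long crossing of this rectangle, a vacant circuit in $A(2\tau,4\tau)$, and a vacant path from $\Lambda_\tau$ to infinity. By FKG, $\Psi_\tau(\lambda)\ge c\theta_\lambda(\tau)$.

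*Step 2: a system of annuli.* Fix $U$, and let $F(\eta)$ be the indicator of $E\cap I$. For a set $S$ of $j\ge1$ nonzero points, put
$$
D_SF(\eta)=\sum_{S'\subset S}(-1)^{j-|S'|}F(\eta\cup S').
$$
We bound this by arm events in disjoint annuli, in the spirit of Garban, Pete and Schramm (2010).

Set $x_0=0$ and $r_0=\infty$. Successively let $x_i$ be a remaining point of $S$ farthest from $\{x_0,\dots,x_{i-1}\}$ in the norm $\|\cdot\|$, and let $r_i$ be that distance. Then:

- $r_i\le\|x_i\|$ for $i\ge1$, and $\|x_i-x_{i'}\|\ge\min(r_i,r_{i'})$ for $i\ne i'$;
- for every $r>0$, each point of $S\cup\{0\}$ is within $r$ of some $x_i$ with $r_i>r$.

Consider the pairs $(i,l)$ with $l\ge4$ an integer and $2^{l+2}\le r_i$, and put $A_{il}=A(x_i;2^l,2^{l+1})$. Call the pair *clean* if no point of $S\cup\{0\}$ has distance from $x_i$ in $[2^{l-1},2^{l+3}]$.

Clean annuli with different centers have disjoint closed $1$-neighborhoods. Indeed, suppose that those of $A_{il}$ and $A_{i'l'}$ meet, with $l'\le l$. Then $\|x_i-x_{i'}\|\le2^{l+3}$, so cleanness gives $\|x_i-x_{i'}\|<2^{l-1}$. Hence $r_{i'}<2^{l-1}$ and $2^{l'+1}<2^{l-2}$. The neighborhood of $A_{i'l'}$ is then within distance $2^{l-1}+2^{l-2}+1<2^l-1$ of $x_i$, a contradiction.

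At most $Cj$ pairs are not clean. To see this, take a point witnessing that $(i,l)$ is not clean. It lies within $2^{l-2}$ of some $x_{i'}$ with $r_{i'}>2^{l-2}$. Then $i'\neq i$ and $\|x_i-x_{i'}\|\le2^{l+4}$. So some $q\in\{i,i'\}$ satisfies $2^{l-2}<r_q\le2^{l+4}$, and necessarily $q\ge1$. Given $q$, there are boundedly many choices of $l$. There are then boundedly many choices of $i$, because the points with $r_i\ge2^{l+2}$ are $2^{l+2}$-separated and $\|x_i-x_q\|\le2^{l+4}$.

For each $i$, merge consecutive clean annuli into maximal ones. The merged annuli have disjoint $1$-neighborhoods, which contain no point of $S$. Let $u_i$ be the number of pairs $(i,l)$ that are not clean. There are at most $u_i+1$ merged annuli around $x_i$.

*Step 3: the difference operators.* Suppose that $D_SF(\eta)\ne0$. For each $i\ge1$ there is $S'\subset S\setminus\{x_i\}$ such that adding $x_i$ changes $F(\eta\cup S')$.

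If $\|x_i\|\ge4\tau$, this addition cannot affect $E$, so it destroys $I$. By Remark 2.2, every merged annulus around $x_i$ has four arms. These annuli are not affected by $S'$ or by the modification in $B(0,\tau)$, so the arms are present in $\eta$ itself. With $p$ as in Lemma A.1, the product of their probabilities is at most $C^{u_i+1}p(r_i)$. This follows by telescoping Lemma A.1(b), since each omitted scale costs a constant factor.

Also, $I$ holds for some $\eta\cup S'$. Hence $\eta$ has a vacant crossing of each merged annulus around $0$, once we discard the scales with $2^l<2\tau$. The last of these annuli is unbounded. Joining the crossings by FKG shows that the product of their probabilities is at most $C^{u_0+1}\theta_\lambda(\tau)$.

All these events are independent, and $|D_SF|\le2^j$. Therefore
$$
\mathbb E_\lambda|D_SF|\le C^j\theta_\lambda(\tau)\prod_{i=1}^j\big(p(r_i)+\mathbf 1\{\|x_i\|<4\tau\}\big).
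$$
Joining each $x_i$ to a nearest predecessor gives a tree rooted at $0$ with edge lengths $r_i$. We bound the product by the sum of the corresponding products over all $(j+1)^{j-1}\le e^jj!$ labeled trees. Integrating from the leaves and using Lemma A.1(c) gives
$$
\frac1{j!}\int_{(\mathbb R^2)^j}\mathbb E_\lambda|D_SF|\,dS\le\theta_\lambda(\tau)\big(C(\delta^{-1}+\tau^2)\big)^j.\tag{5.3}
$$
For $j=0$, we have $\mathbb E_\lambda F\le\theta_\lambda(2\tau)\le C\theta_\lambda(\tau)$.

*Step 4: the expansion.* Let $\xi$ be an independent Poisson process of intensity $h\ge0$. The identity $F(\eta\cup(\xi\cap\Lambda_R))=\sum_{S\subset\xi\cap\Lambda_R}D_SF(\eta)$ and the Mecke formula give the standard perturbation series (see Last, 2014)
$$
\mathbb EF\big(\eta\cup(\xi\cap\Lambda_R)\big)=\sum_{j\ge0}\frac{h^j}{j!}\int_{\Lambda_R^j}\mathbb E_\lambda D_SF\,dS.
$$
As $R\to\infty$, the indicator on the left tends to $F(\eta\cup\xi)$, because $E$ is local and a bounded component is determined by finitely many points. By (5.3), we may pass to the limit on the right when $h<c\min(\delta,\tau^{-2})$.

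After averaging over $U$, we obtain a power series for $\Psi_\tau(\lambda+h)$, valid for such $h\ge0$. The series is bounded by $C\theta_\lambda(\tau)$ on the complex disc of that radius. Varying $\lambda$ shows that $\Psi_\tau$ is real analytic on $(\lambda_c-2\delta_0,\lambda_c)$, the range allowed in Lemma A.1. So the series also represents $\Psi_\tau$ to the left of $\lambda$. $\square$

### 5.5. Proof of Proposition 4.4

All constants below are independent of $K$, provided that $\omega$ is large in terms of $K$. We choose $K$ at the end.

*Step 1: splitting the kernel.* Fix $u_0\in(0,1)$ such that $|\lambda_ce^u-\lambda_c|<\delta_0$ for $|u|\le u_0$. The substitution $y=\pi\lambda_c\tau^2$ in (4.1) gives
$$
k(u)=\int_T^\infty w(u,y)\,G_\tau(\lambda_ce^u)\,dy,\qquad w(u,y)=\frac yT\exp\big(T+(T+2)u-ye^u\big).
$$
For real $u$, the total weight is
$$
\bar w(u)=\int_T^\infty w(u,y)\,dy=(e^u+T^{-1})\,e^{-T(e^u-1-u)}.
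$$
Thus $\bar w\le C$. Each of the quantities $\bar w(\pm u_0)$, $\int_{|u|>u_0}\bar w$ and $\sup_{|u|\le u_0}\int_{4T}^\infty w\,dy$ is at most $Ce^{-cT}$. Also,
$$
|w(u,y)|\le Cw(\operatorname{Re}u,y)\qquad\text{if }|\operatorname{Re}u|\le u_0,\ |\operatorname{Im}u|\le1/T,\ y\le4T.\tag{5.4}
$$
Define
$$
k_0(u)=\int_T^{4T}w(u,y)\Phi_\tau(\lambda_ce^u)\,dy,\qquad H(v)=\int_T^{4T}w(-v,y)\Psi_\tau(\lambda_ce^{-v})\,dy.
$$
Since $H(v)=0$ for $v\le0$, Lemma 4.2 gives, for all real $\omega'$,
$$
\tilde k(\omega')=\int_{-u_0}^{u_0}k_0(u)e^{i\omega'u}du-\int_0^{u_0}H(v)e^{-i\omega'v}dv+O(e^{-cT}).\tag{5.5}
$$

Conditioning on the number of points in $B(0,3\tau/2)$ shows that $\Phi_\tau$ is entire, with $|\Phi_\tau(z)|\le\exp(C\tau^2(|z|-\operatorname{Re}z))$. Hence $|k_0(u)|\le C\bar w(\operatorname{Re}u)$ on the rectangle in (5.4). Move the contour to its upper boundary. For $\omega'\ge\omega$, this shows that the first integral in (5.5) is $O(e^{-\omega/T}+e^{-cT})$.

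*Step 2: the singular term.* Put $\Theta(r)=\theta_{\lambda_ce^{-r}}(\rho)$, which is nondecreasing in $r$. By Lemma 4.3 and (5.4), there is $\kappa\in(0,1)$ such that $H$ is holomorphic near
$$
\{v:0<\operatorname{Re}v\le u_0,\ |\operatorname{Im}v|\le\kappa\min(\operatorname{Re}v,1/T)\}.
$$
On this set, $|H(v)|\le C\bar w(-\operatorname{Re}v)\Theta(\operatorname{Re}v)$. Moreover, $H(r)\ge c\Theta(r)$ for $0<r\le1/T$.

Cauchy's estimate and the two bounds of Lemma 4.3 give
$$
\Big|\frac d{dr}\log\Psi_\tau(\lambda_ce^{-r})\Big|\le C(r^{-1}+\tau^2)\qquad(0<r\le u_0).
$$
Integrate this first with $\tau=\rho$, and then with $\tau=\tau_0$, using $\theta_\lambda(\rho)\ge\theta_\lambda(\tau_0)>0$. We obtain
$$
\Theta(r)\le C(1+\omega r)^C\,\Theta(1/\omega)\quad(0<r\le1/T),\qquad\Theta(1/\omega)\ge c\,\omega^{-C}.\tag{5.6}
$$

Define an entire function by integrating along a straight segment:
$$
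J(z)=\int_0^{(1-i\kappa)/T}H(v)e^{-zv}\,dv.
$$
In the second integral of (5.5), deform the contour to this segment, followed by the horizontal segment to $u_0-i\kappa/T$ and the vertical segment to $u_0$. This is allowed because $H$ is bounded near $0$. For $\omega'\ge\omega$, it gives
$$
\tilde k(\omega')=-J(i\omega')+O(e^{-\kappa\omega/T}+e^{-cT}).\tag{5.7}
$$

*Step 3: rescaling.* Let $h(z)=\omega J(\omega z)/\Theta(1/\omega)$. The half-plane $\Pi=\{z:\operatorname{Re}((1-i\kappa)z)>0\}$ contains both $1$ and $i$. By (5.6),
$$
|h(z)|\le C\int_0^\infty(1+r)^Ce^{-r\operatorname{Re}((1-i\kappa)z)}\,dr\qquad(z\in\Pi).
$$
To estimate $h(1)$, move the contour back to the real axis, where $H$ is positive:
$$
\operatorname{Re}J(\omega)\ge\int_0^{1/T}H(r)e^{-\omega r}dr-Ce^{-\omega/T}\ge\frac{c\,\Theta(1/\omega)}\omega.
$$
The last step uses the interval $[1/\omega,2/\omega]$ and (5.6). So the functions $h$ form a normal family on $\Pi$, with $|h(1)|\ge c$.

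Fix a small closed disc around $i$ in $\Pi$. By Hurwitz's theorem, the zeros $z_l$ of $h$ in this disc number at most an absolute constant $N_1$, counted with multiplicity. The quotients $h(z)/\prod_l(z-z_l)$ again form a normal family. They are bounded below at $1$ and have no zeros in the disc. A second application of Hurwitz's theorem gives
$$
|h(z)|\ge c\prod_l|z-z_l|
$$
on the concentric disc of half the radius.

Split $[\omega,\omega+T]$ into $N_1+1$ equal intervals. One of them has no point $\omega\operatorname{Im}z_l$ in its interior. For $\omega'$ in its middle third, $|i\omega'/\omega-z_l|\ge1/\omega$ for all $l$. Hence
$$
|J(i\omega')|\ge c\,\omega^{-N_1-1}\Theta(1/\omega)\ge2\omega^{-N_0},
$$
where $N_0$ does not depend on $K$. Choose $K$ so that $e^{-cT}\le\omega^{-N_0-1}$ in (5.7), and then take $\omega_0$ large. $\square$

### 5.6. Proof of Theorem 3.3

We may assume that $D=D(\sigma,\sigma')\le1$. Put $d_\rho(s)=\mu(\sigma;s,\rho s)-\mu(\sigma';s,\rho s)$, so that
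$$
D=\int_2^\infty\int_0^\infty|d_\rho(s)|\,s\,ds\,d\rho.
$$
Let $\omega\ge\omega_0$. After enlarging $\omega_0$, the values of $\rho$ allowed in Proposition 4.4 form an interval of length at least $1$ in $(2,\infty)$. So one of them satisfies $\int|d_\rho(s)|s\,ds\le D$.

For $z=T+i\omega'$, Lemma 4.1 and the substitution $s^2y=\lambda_ce^u$ give
$$
\int_0^\infty d_\rho(s)\Big(\frac{s^2}{\lambda_c}\Big)^z\frac{2\,ds}s=Te^{-T}\,\tilde k(\omega')\,\nu(z).
$$
By Cauchy–Schwarz and (4.2), the left side has modulus at most
$$
2\lambda_c^{-T}D^{1/2}\Big(\int_0^\infty2e^{-mTs^2/(2\lambda_c)}s^{4T-3}ds\Big)^{1/2}\le C^TD^{1/2}.
$$
Since $T\asymp\log\omega$, Proposition 4.4 yields $|\nu|\le\omega^CD^{1/2}$ on a segment of length $cT$ that lies within distance $\sqrt2\,T$ of $i\omega$.

On the disc $|z-i\omega|\le4T$, we have the trivial bound $|\nu(z)|\le2e^{CT}\le\omega^C$. Slit this disc along the segment. By scale invariance, the harmonic measure of the slit seen from the center is bounded below by an absolute constant. The two-constants theorem gives
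$$
|\nu(i\omega)|\le\omega^CD^c.
$$
Negative frequencies follow by conjugation. For $|\omega|\le\omega_0$, apply the two-constants theorem in the disc $|z|<4\omega_0$ slit along $i[\omega_0,2\omega_0]$. Thus $|\nu(i\omega)|\le C(1+|\omega|)^CD^c$ for all real $\omega$.

Lemma A.2 now gives $W_1(\sigma,\sigma')\le C(\Omega^{-1}+\Omega^CD^c)$ for every $\Omega\ge1$. Optimizing over $\Omega$ proves the theorem. $\square$

### 5.7. Proof of Theorem 3.4

Put $\mu_n(s,t)=n^{-1}\beta_1^{s,t}(\sqrt n\,\mathbb X_n)\mathbf 1\{t\le\log n\}$. Choose a countable subset of $\mathcal M$ whose image under $\sigma\mapsto\mu(\sigma;\cdot)$ is dense, in $L^1(\Delta)$, in the image of $\mathcal M$. Let $\sigma_n^*$ be its first element that minimizes $\|\mu(\sigma;\cdot)-\mu_n\|_{L^1(\Delta)}$ up to $1/n$. Then
$$
D(\sigma_n^*,\sigma_f)\le2\|\mu_n-\mu(\sigma_f;\cdot)\|_{L^1(\Delta)}+1/n.
$$
We split the integral according to $t$. For $t<n^{-a/8}$, use (4.2) and $\mu_n\le2$, which holds because there are at most $2n$ Delaunay triangles. For $n^{-a/8}\le t\le\log n$, use (5.1). For $t>\log n$, use (4.2). This gives
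$$
\mathbb E\,D(\sigma_n^*,\sigma_f)\le Cn^{-a/8}(\log n)^3\le Cn^{-a/9}.
$$
Theorem 3.3 and Jensen's inequality finish the proof. $\square$

## 6. Discussion

$\mathcal F$-equivalence describes which densities have equal thermodynamic limits, but it does not rank the summaries. Stability does. In the plane, persistent Betti numbers determine the excess mass function with polynomial loss of precision, whereas the Euler curve incurs exponential loss.

The results have several limitations. The exponent $\alpha$ is not explicit, and the proof gives a very small value, so the estimator is not offered as a practical procedure. Theorem 3.1 concerns the limiting Euler curve, and is not a minimax lower bound for arbitrary functions of the exact empirical curve. The assumption $f\ge m$ on the support is used to control $\nu(z)$ for large $\operatorname{Re}z$, and we do not know whether a tail condition could replace it.

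Two questions remain open. In dimension $d\ge3$, persistent homology of degree $d-1$ is again governed by vacant percolation, but our near-critical estimates are planar. It is also unclear whether ordinary Betti curves are enough for Hölder stability, since our proof uses death-to-birth ratios that grow slowly with the required precision.

## Appendix A. Supplementary Results

**Lemma A.1.** *There is $\delta_0\in(0,\lambda_c/2]$ with the following property. For $\lambda=\lambda_c-\delta$ with $0<\delta<2\delta_0$, there exist $L\le\delta^{-C}$ and a nonincreasing function $p:[0,\infty)\to(0,1]$, with $p(1)=1$ and $p(2r)\ge cp(r)$, such that:*

(a) *for $r>0$, an occupied path of diameter at least $r/2$ meets $\Lambda_{2r}$ with $\mathbb P_\lambda$-probability at most $Ce^{-cr/L}$;*

(b) *for integers $4\le i<j$, the annulus $A(2^i,2^j)$ has four arms with $\mathbb P_\lambda$-probability at most $Cp(2^j)/p(2^i)$;*

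(c) $\int_{\mathbb R^2}p(\|y\|)\,dy\le C/\delta$.

*Proof.* By Proposition 2.1(ii) and (iii),
$$
r^2\pi_4(r)\le C(r/R)^cR^2\pi_4(R)\qquad(1\le r\le R).\tag{A.1}
$$
Fix a small $\varepsilon$, and let $L\ge1$ be the least power of $2$ with $\delta L^2\pi_4(L)\ge C(\varepsilon)$. For small $\delta_0$, the length $L$ is large, $L\le\delta^{-C}$ and $\delta L^2\pi_4(L)\le4C(\varepsilon)$. Put $p(r)=\pi_4(r)$ for $r\le L$, and $p(r)=\pi_4(L)(L/r)^3$ for $r>L$. Then (A.1) gives $p(2r)\ge cp(r)$ and (c).

*Part (a).* Call $z\in2L\mathbb Z^2$ bad if $A(z;L,3L)$ has no vacant circuit around $z$. Such a circuit can be built from boundedly many vacant long crossings of $4L\times2L$ rectangles. So by Proposition 2.1(iii) and duality, a site is bad with probability at most $C\varepsilon$. These events have bounded range of dependence.

For $r\ge CL$, a path as in (a) produces a self-avoiding chain of at least $cr/L$ neighboring bad sites, starting at one of $C(r/L)^2$ sites. Counting chains proves (a) when $\varepsilon$ is small.

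*Part (b).* We adapt an induction of Garban, Pete and Schramm (2018); see also van den Berg and Nolin (2021). Let $\xi$ be an independent Poisson process of intensity $\delta$, so that $\eta\cup\xi$ is critical. Let $q_{ij}$ be the probability that some $\zeta$ with $\eta\subset\zeta\subset\eta\cup\xi$ has four arms in $A(2^i,2^j)$. Write $a_j=\pi_4(2^j)$ and $\ell=2^{-J}L$, where $J$ is a large constant.

We show that $q_{ij}\le C_1a_j/a_i$ for $2^j\le\ell$, by induction on $j$ and then on $j-i$. For $j-i\le10$ this holds once $C_1$ is large.

Otherwise, start from such a $\zeta$, and add the missing points of $\xi$ in $\{2^{i+4}\le\|x\|<2^{j-4}\}$ one at a time. If the four arms survive, then $\eta\cup\xi$ has four arms in $A(2^{i+5},2^{j-5})$. This has probability at most $C_0a_j/a_i$.

If they do not survive, let $x$ be the first point that destroys them, with $2^l\le\|x\|<2^{l+1}$. Adding $x$ destroys all crossings in one vacant component of the annulus. By Remark 2.2, the configuration just before this addition has four arms in each of
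$$
A(2^i,2^{l-1}),\qquad A(2^{l+2},2^j),\qquad A(x;2^4,2^{l-2}).
$$
The $1$-neighborhoods of these annuli are disjoint and do not contain $x$. The Mecke formula, the induction hypothesis and (A.1) give
$$
q_{ij}\le C_0\frac{a_j}{a_i}+C\delta\sum_{l=i+4}^{j-5}4^l\,q_{i,l-1}\,q_{l+2,j}\,q_{4,l-2}\le\big(C_0+CC_1^32^{-cJ}\big)\frac{a_j}{a_i}.
$$
Taking $C_1\ge2C_0$ and then $J$ large closes the induction.

Since $\ell\asymp L$, restricting to a subannulus proves (b) for $2^j\le4L$. For $2^j>4L$, four arms imply an occupied crossing of $A(2^{j-1},2^j)$. By (a), this has probability at most $C(L/2^j)^3$, which suffices if $2^i\ge\ell$. If $2^i<\ell$, multiply by the probability of the independent four-arm event in $A(2^i,\ell)$. $\square$

**Lemma A.2.** *Fix $x_0\in\mathbb R$. For $\sigma,\sigma'\in\mathcal M$ and $\Omega\ge1$,*
$$
W_1(\sigma,\sigma')\le C\Big(\Omega^{-1}+\Omega\sup_{|\omega|\le\Omega}|\nu(x_0+i\omega)|\Big).
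$$

*Proof.* Let $\varphi$ be $1$-Lipschitz on $[m,M]$, with $\varphi(m)=0$. Extend $v\mapsto e^{x_0v}\varphi(e^v)$ to a $C$-Lipschitz function $\psi$ supported in $[-C,C]$. Let $\phi$ be a Schwartz function of integral $1$ whose Fourier transform is supported in $[-1,1]$.

The convolution of $\psi$ with $\Omega\phi(\Omega\,\cdot)$ is uniformly within $C/\Omega$ of $\psi$. Its Fourier transform is bounded by $C$ and supported in $[-\Omega,\Omega]$. Hence, on $[m,M]$,
$$
\varphi(y)=\int_{-\Omega}^\Omega q(\omega)\,y^{-x_0-i\omega}d\omega+O(\Omega^{-1}),\qquad|q|\le C.
$$
Integrate against $\sigma-\sigma'$ and take the supremum over $\varphi$. $\square$
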